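\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Co}{\mathcal{C}^{\circ}}
\newcommand{\Ray}{\mathcal{R}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\def\epsilon{\varepsilon}

\begin{document}
\title{Positive multilinear mappings beyond contractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gautier and Tudisco showed that a system of nonlinear integral equations with a positive continuous kernel has one positive solution, up to scaling, if its mode-$j$ Birkhoff contraction ratios are small enough. We ask what these ratios control when they are not small. Fix the order and the exponents of the system, let $\kappa<1$ be the largest ratio and let $r\geq\max\{3,(1+\kappa)/(1-\kappa)\}$. On arbitrary compact metric spaces, we prove that the positive solutions are covered by $\exp(O(r\log^2 r))\,\epsilon^{-O(r)}$ balls of radius $\epsilon\leq 1$ in the Hilbert metric. The resulting dimension bound $O(r)$ has the optimal order. We then compute the norm of a positive rational tensor, for fixed order and fixed rational exponents in $(1,\infty)$, to $\ell$ bits in randomized time $\exp(O(r\log^2r))\,\ell^{O(r)}$ times a polynomial in the input size, and in deterministic polynomial time for each fixed $r$. The method also computes reverse H\"older constants. Under the randomized Exponential Time Hypothesis, an exponent of order $r$ is necessary for the latter problem, and one of order at least $\sqrt r$ for the spectral norm in order four.
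\end{abstract}

\maketitle

\section{Introduction}
The theorem of Birkhoff \cite{Bir} and Hopf \cite{Hopf} attaches to a positive kernel a number $\kappa<1$, the factor by which the associated linear operator contracts the Hilbert projective metric. Gautier and Tudisco \cite{GT} defined one such ratio for each mode of a multilinear mapping. They proved that a system of the form $f_i(x_1,\dots,x_\nu)=\lambda_ix_i^{\gamma_i}$ has a unique positive solution, reached by the power method, whenever a matrix formed from these ratios and from the exponents has spectral radius less than one.

A main use of such theorems is the computation of matrix and tensor norms, which is NP-hard in general \cite{HL}. For nonnegative data and large enough exponents, the power method was analyzed by Boyd \cite{Boyd}, Friedland, Gaubert and Han \cite{FGH} and Gautier, Tudisco and Hein \cite{GTH}. Friedland and Gaubert \cite{FG} obtained polynomial time bounds in the Turing model when the exponent equals the order. The criteria in \cite{GHT,GT} reach smaller exponents, and \cite{FT} gives related criteria for stochastic tensors. All of them need a contraction. For the spectral norm of a tensor of order $\nu$ whose ratios all equal $\kappa$, the condition of \cite{GT} reads $\kappa<1/(\nu-1)$. Outside this range there are additive approximation schemes, such as \cite{ABH,FKKV}, but these are designed for a fixed error and do not give running times polynomial in the number of correct digits.

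Here we ask what the Birkhoff ratios say once contractivity is lost. Let $\kappa$ be the largest of them. We show that the number $r=(1+\kappa)/(1-\kappa)$ acts as a dimension. For fixed order and exponents, the set of positive solutions has dimension $O(r)$ however large the underlying spaces are, and this order is attained for singular vectors with any common exponent $1<p<\nu$. Finiteness of the dimension is to be expected from the theorems of Mallet-Paret \cite{MP} and Ma\~n\'e \cite{Mane} on invariant sets of smooth compact maps. What is new is a bound of the right order that depends on the kernel only through $\kappa$, together with a global covering estimate. The proof is constructive. It shows that, for \emph{every} fixed bound $\kappa<1$, the norm of a positive tensor of fixed order can be computed in time polynomial in the input size and in the number of digits. Thus the loss of uniqueness does not bring computational hardness with it. Hardness can appear only as $\kappa\to1$.

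Section \ref{sec:back} fixes the notation. Section \ref{sec:trace} proves a sharp trace version of the Birkhoff-Hopf theorem, on which the rest depends. Section \ref{sec:PF} bounds the size of the solution set from above and from below. Section \ref{sec:norm} gives the algorithm and two conditional lower bounds. One of them matches the algorithm up to logarithmic factors in the exponent, for reverse H\"older constants. The other concerns the spectral norm, where we do not determine the optimal power of $r$.

\section{Background on positive kernels}\label{sec:back}
Let $\nu\geq2$, let $X_1,\dots,X_\nu$ be compact metric spaces, and let $\eta_i$ be a finite Borel measure of full support on $X_i$. Let $C_i$ be the cone of nonnegative continuous functions on $X_i$ and $C_i^\circ$ its interior. The Hilbert projective metric on $C_i^\circ$ is
$$
d_{C_i}(x_i,y_i)=\log\big(\max(x_i/y_i)\,\max(y_i/x_i)\big).
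$$
On $\Co=C_1^\circ\times\dots\times C_\nu^\circ$ we use $d(x,y)=\max_i d_{C_i}(x_i,y_i)$, and we identify points at distance zero.

Let $K\colon X_1\times\dots\times X_\nu\to(0,\infty)$ be continuous. For a tuple $z$ of nonzero finite positive measures $z_j$ on $X_j$, put
$$
g_i(z)(\xi_i)=\int K(\xi_1,\dots,\xi_\nu)\prod_{j\neq i}dz_j(\xi_j).
$$
A function $z_j\in C_j$ is identified with the measure $z_j\eta_j$. Given real exponents $\alpha_{ij}$ and $\gamma_i\ne0$, the system studied in \cite[Section 5]{GT} is
\begin{equation}\label{eq:system}
f_i(x):=g_i\big((x_j^{\alpha_{ij}})_{j\neq i}\big)=\lambda_i\,x_i^{\gamma_i},\qquad i=1,\dots,\nu .
\end{equation}
We write $\Sigma$ for the set of $x\in\Co$ that solve \eqref{eq:system} for some $\lambda_1,\dots,\lambda_\nu>0$. These are the fixed points, up to scaling, of the map $G(x)_i=f_i(x)^{1/\gamma_i}$. We fix an integer $L\geq1$ such that
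$$
\textstyle\sum_{j\neq i}|\alpha_{ij}|\leq L\quad\text{and}\quad|\gamma_i|\geq 1/L\qquad\text{for all } i.
$$
Constants implied by $O(\cdot)$ depend only on $\nu$ and on the exponents. They never depend on $K$ or on the spaces $X_i$.

For $i\neq j$, let $K^z_{ij}(\xi_i,\xi_j)=\int K\prod_{l\neq i,j}dz_l$. This is the kernel of the linear map $z_j\mapsto g_i(z)$. By the Birkhoff-Hopf theorem (see \cite{EN}), the contraction ratio of that map is
$$
\tanh\Big(\frac14\log\max_{a,a',b,b'}\frac{K^z_{ij}(a,b)K^z_{ij}(a',b')}{K^z_{ij}(a,b')K^z_{ij}(a',b)}\Big).
$$
Its supremum over $z_l\in C_l\setminus\{0\}$ is the mode-$j$ Birkhoff contraction ratio $\kappa_j(g_i)$ of~\cite{GT}.

\begin{definition}[Birkhoff number]
With $\kappa=\max_{i\neq j}\kappa_j(g_i)$, the Birkhoff number of $K$ is
$$
r(K)=\frac{1+\kappa}{1-\kappa}.
$$
Equivalently, $r(K)^2$ is the supremum of the cross-ratios displayed above.
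\end{definition}

\begin{remark}\label{rem:bounds}
If changing one argument multiplies $K$ by at most $M$, then $r(K)\leq M$. In particular $r(K)\leq\max K/\min K<\infty$. A better explicit bound is $r(K)^2\leq\max_j\triangle_j(K)$, where $\triangle_j(K)$ is the largest cross-ratio of $K$ viewed as a function of the two variables $\xi_j$ and $(\xi_l)_{l\neq j}$; see \cite[Lemma 5.1]{GT}. Multiplying $K$ by a positive continuous function of one variable does not change $r(K)$.
\end{remark}

\begin{lemma}\label{lem:basic}
Let $r\geq r(K)$. For all tuples $z,z'$ of nonzero finite positive measures and all $i\neq j$,
\begin{gather}
K^z_{ij}(a,b)\,K^z_{ij}(a',b')\leq r^2\,K^z_{ij}(a,b')\,K^z_{ij}(a',b),\label{eq:cross}\\
d_{C_i}(g_i(z),g_i(z'))\leq2\nu\log r.\label{eq:diam}
\end{gather}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:cross} holds by definition for measures with continuous densities. These are weak$^*$ dense among positive measures because each $\eta_l$ has full support, so it holds in general. If $z$ and $z'$ differ only in the $j$-th component, integration of \eqref{eq:cross} against $dz_j(b)\,dz_j'(b')$ gives $d_{C_i}(g_i(z),g_i(z'))\leq2\log r$. The triangle inequality yields \eqref{eq:diam}.
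\end{proof}

\section{A trace version of the Birkhoff-Hopf theorem}\label{sec:trace}
The next theorem bounds the mass of the smallest measure that dominates all rows of a Markov kernel. In information theory this mass is called the Shtarkov sum \cite{Sht}.

\begin{theorem}[Trace inequality]\label{thm:trace}
Let $X,Y$ be compact metric spaces and $\eta$ a finite Borel measure on $Y$. Let $k\colon X\times Y\to(0,\infty)$ be continuous, with $\int k(a,b)\,d\eta(b)=1$ for every $a$. If all cross-ratios of $k$ are at most $r^2$, where $r\geq1$, then
$$
\int_Y\max_{a\in X}k(a,b)\,d\eta(b)\leq r .
$$
For no $r\geq 1$ can the right-hand side be lowered.
\end{theorem}
\begin{proof}
By monotone convergence along a dense sequence, it suffices to take the maximum over finitely many points $a_1,\dots,a_N$. Partition $Y$ into Borel sets $Y_1,\dots,Y_N$ such that on $Y_s$ this maximum is attained at $a_s$. Put $P_{st}=\int_{Y_t}k(a_s,b)\,d\eta(b)$. The matrix $P$ is row stochastic, and the integral to be bounded is $\tr P$.

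Integrating the cross-ratio inequality over $Y_s\times Y_t$ gives $P_{ss}P_{tt}\leq r^2P_{st}P_{ts}$. Hence
$$
P_{ss}P_{tt}\leq r\sqrt{P_{ss}P_{st}\,P_{tt}P_{ts}}\leq\frac r2\,\big(P_{ss}P_{st}+P_{tt}P_{ts}\big).
$$
Summing over $s$ and $t$, we get $(\tr P)^2\leq r\tr P$.

On $N$ points with counting measure, the kernel $(1+(r-1)\mathbf 1_{a=b})/(N+r-1)$ satisfies the hypotheses. Its integral equals $Nr/(N+r-1)$, which tends to $r$.
\end{proof}

\begin{remark}
A positive square matrix $A$ is diagonally similar to $\rho(A)$ times a stochastic matrix. If $\kappa$ is its Birkhoff ratio, the theorem therefore gives
$$
\tr A\leq\frac{1+\kappa}{1-\kappa}\,\rho(A)
$$
in every dimension. Hopf's inequality \cite{Hopf} bounds each subdominant eigenvalue by $\kappa\rho(A)$, whereas this inequality bounds their sum.
\end{remark}

We shall use the theorem as follows. For $a\in X_i$, let $\mathbb P^z_a$ be the probability measure on $\prod_{l\neq i}X_l$ proportional to $K\prod_{l\neq i}dz_l$, with $\xi_i=a$. If $z_j\in C_j^\circ$, its $j$-th marginal has the $\eta_j$-density
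$$
k^z_{ij}(a,b)=K^z_{ij}(a,b)\,z_j(b)/g_i(z)(a).
$$
This kernel has the same cross-ratios as $K^z_{ij}$. Thus
\begin{equation}\label{eq:env}
\int_{X_j}\max_{a\in X_i}k^z_{ij}(a,b)\,d\eta_j(b)\leq r(K).
\end{equation}

\section{Perron-Frobenius theorem beyond contractivity}\label{sec:PF}
Throughout this section $r\geq\max\{3,r(K)\}$, and we set
$$
\Lambda=\nu L^2,\qquad\delta=\frac1{40L\Lambda},\qquad\rho=\frac{\delta}{10\Lambda^2}.
$$
We first locate the solutions to within the constant distance $\delta$. We then describe the solutions in a ball of that radius by $O(r)$ parameters. Both steps rest on \eqref{eq:env}.

\subsection{Localization by sparse measures}
Let $e_j=g_j(\mathbf 1,\dots,\mathbf 1)$. For $i\neq j$, let $\mu_{ij}$ be the probability measure on $X_j$ with density proportional to $e_j^{1+\alpha_{ij}/\gamma_j}$. We denote this density by $\mu_{ij}$ as well.

\begin{definition}[Seed]
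Let $q,J$ be positive integers. A seed consists, for each ordered pair $i\neq j$, of points $b_1,\dots,b_q\in X_j$ and weights $\theta_1,\dots,\theta_q\in\{1,\dots,J\}$. It determines measures $y_{ij}$ and points $v,w\in\Co$ through
$$
y_{ij}=\sum_{l=1}^q\frac{\theta_l}{e_j(b_l)}\,\delta_{b_l},\qquad v_i=g_i\big((y_{ij})_{j\neq i}\big)^{1/\gamma_i},\qquad w=G(v),
$$
where $\delta_b$ is the unit mass at $b$. We call $w$ the center of the seed. In a random seed, the points of the pair $(i,j)$ have law $\mu_{ij}$, the weights are uniform, and all choices are independent.
\end{definition}

The next proof uses the sensitivity sampling of Langberg and Schulman \cite{LS}. In their terms, \eqref{eq:env} is a bound on the total sensitivity.

\begin{lemma}\label{lem:seed}
There are integers $q=O(r\log r)$ and $J=r^{O(1)}$, depending only on $\nu,L,r$, such that for every $x\in\Sigma$ the center $w$ of a random seed satisfies
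$$
\Pr\big[d(w,x)\leq\delta/2\big]\geq\exp\big(-O(r\log^2r)\big).
$$
\end{lemma}
\begin{proof}
Put $R=r^{4\nu L^2}$, $\tau=\delta/(16\nu L^3)$ and $J=\lceil R/\tau\rceil$. Let $q$ be the least integer such that
$$
\beta:=4\nu^3\exp\big(-\tau^2q/(3r)\big)\leq\tau/R^2 .
$$
Then $q=O(r\log r)$. Fix $x\in\Sigma$.

We start with a comparison. Let $z$ be any tuple of measures with $z_j=x_j^{\alpha_{ij}}$. The function $K^z_{ij}(a,\cdot)$ is a value of $g_j$, so by \eqref{eq:diam} it lies within Hilbert distance $2\nu\log r$ of $e_j$. Since $x_j^{\gamma_j}$ is a multiple of a value of $g_j$, the function $z_j$ lies within distance $2\nu L^2\log r$ of $e_j^{\alpha_{ij}/\gamma_j}$. The probability densities $k_{ij}^z(a,\cdot)$ and $\mu_{ij}$ are therefore at distance at most $\log R$, which implies
\begin{equation}\label{eq:compare}
k^z_{ij}(a,b)\leq R\,\mu_{ij}(b)\qquad\text{for all }a,b.
\end{equation}

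We now draw a seed from an auxiliary distribution that depends on $x$. For each $i$, start from $z=(x_j^{\alpha_{ij}})_{j\neq i}$ and replace its components one at a time. To replace $z_j$, let $s(b)=\max_ak^z_{ij}(a,b)$ for the current tuple $z$, and let $\bar s=\int s\,d\eta_j$. By \eqref{eq:env}, $1\leq\bar s\leq r$. Draw $b_1,\dots,b_q$ independently with density $s/\bar s$, and let $z'$ be $z$ with its $j$-th component replaced by
$$
z_j'=\frac1q\sum_{l=1}^q\frac{\bar s\,z_j(b_l)}{s(b_l)}\,\delta_{b_l}.
$$
For fixed $a\in X_i$, the quotient
$$
\frac{g_i(z')(a)}{g_i(z)(a)}=\frac1q\sum_{l=1}^q\frac{\bar s\,k^z_{ij}(a,b_l)}{s(b_l)}
$$
is, given the earlier draws, an average of independent variables with mean one and values in $[0,r]$. By the Chernoff bound, it lies in $[1-\tau,1+\tau]$ except with probability at most $2\exp(-\tau^2q/(3r))$.

After all replacements have been made, we round the weights. The function $s/z_j$ is a maximum of multiples of the functions $K_{ij}^z(a,\cdot)$, so it too lies within distance $2\nu\log r$ of $e_j$. Hence the $q$ numbers $e_j(b_l)z_j(b_l)/s(b_l)$ differ by factors of at most $R$. Rescale them so that the smallest equals $1/\tau$, and round them up. This gives weights in $\{1,\dots,J\}$ and changes each atom, apart from a common scalar, by a factor in $[1,1+\tau]$. We have now constructed a seed.

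Since $x$ solves \eqref{eq:system}, the functions $v_i$ of this seed can be rescaled so that each fixed $a\in X_i$ belongs to
$$
B_i=\{a\in X_i:|\log(v_i(a)/x_i(a))|>3\nu L\tau\}
$$
with probability at most $2\nu\exp(-\tau^2q/(3r))$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ we have
\begin{equation}\label{eq:good}
\textstyle\sum_{(i,j):\,i\neq j}\mu_{ij}(B_j)\leq\beta .
\end{equation}

Assume \eqref{eq:good}. Then $B_j\neq X_j$, and $d_{C_j}(v_j,x_j)\leq2\nu L\log r$ by \eqref{eq:diam}. Thus $|\log(v_j/x_j)|\leq4\nu L\log r$ everywhere. With $z=(x_j^{\alpha_{ij}})_{j\neq i}$, the quotient $f_i(v)(a)/f_i(x)(a)$ is the $\mathbb P^z_a$-mean of $\prod_{j\neq i}(v_j/x_j)^{\alpha_{ij}}(\xi_j)$. This product never exceeds $R$. Its logarithm is at most $3\nu L^2\tau$ in absolute value unless some $\xi_j$ lies in $B_j$, an event of probability at most $R\beta$ by \eqref{eq:compare}. Therefore, for \emph{every} $a\in X_i$,
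$$
(1-\tau)\,e^{-3\nu L^2\tau}\leq\frac{f_i(v)(a)}{f_i(x)(a)}\leq e^{3\nu L^2\tau}+\tau .
$$
It follows that $d(w,x)=d(G(v),G(x))\leq8\nu L^3\tau=\delta/2$.

Finally, by \eqref{eq:compare}, each point was drawn with conditional density at most $R\mu_{ij}$, and there are fewer than $\nu^2q$ points. So, under the law of a random seed, the point configurations satisfying \eqref{eq:good} have probability at least $\frac12R^{-\nu^2q}$. For each of them at least one choice of weights succeeds. The probability in the statement is thus at least $\frac12(RJ)^{-\nu^2q}$.
\end{proof}

\subsection{Local reduction to finite dimension}
Let $X$ be the disjoint union of the $X_i$. We regard a function $h$ on $X$ as a tuple $(h_1,\dots,h_\nu)$ and write $we^h=(w_ie^{h_i})_i$. The following lemma is a Lyapunov-Schmidt reduction whose constants do not depend on the kernel. To obtain this uniformity we use a change of density in the manner of Johnson and Jones \cite{JJ}.

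\begin{lemma}\label{lem:local}
For every $w\in\Co$ there are a Euclidean space $U$ of dimension $m\leq32\nu\Lambda^2r$ and a map $h$ from $U$ to the real continuous functions on $X$ with the following properties.
\begin{enumerate}
\item[(i)] For all $t,t'\in U$ we have $\norm{h(t)}_\infty\leq2\delta$ and $\norm{h(t)-h(t')}_\infty\leq10\Lambda^2\norm{t-t'}$.
\item[(ii)] Every $x\in\Sigma$ with $d(x,w)\leq\delta$ equals $we^{h(t_x)}$, up to scaling, for some $t_x\in U$ with $\norm{t_x}\leq\sqrt r$.
\item[(iii)] For each such $x$, the restriction of $h$ to the ball $\norm{t-t_x}<\rho$ extends holomorphically to the complex ball of the same center and radius, where it still satisfies $\norm{h(t)}_\infty\leq2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a\in X_i$, let $\E_a$ be the expectation under $\mathbb P^z_a$ with $z=(w_j^{\alpha_{ij}})_{j\neq i}$, and let $k_{ij}(a,\cdot)$ be its marginal densities. For a bounded Borel function $u$ on $X$, put $S_u=\sum_{j\neq i}\alpha_{ij}u_j(\xi_j)$. The map $F(h)=\log(G(we^h)/w)$ satisfies
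$$
F(h)(a)=F(0)(a)+\frac1{\gamma_i}\log\E_ae^{S_h},\qquad (F'(h)u)(a)=\frac1{\gamma_i}\,\frac{\E_a[e^{S_h}S_u]}{\E_ae^{S_h}} .
$$
The first formula extends $F$ holomorphically to complex $h\in L^\infty$ with $\norm h_\infty<1/(10L)$, and the values of $F$ are continuous functions. For such $h$, with $\zeta=L\norm h_\infty$,
$$
\big|e^{S_h}/\E_ae^{S_h}-1\big|\leq 2(e^\zeta-1)/(2-e^\zeta)\leq3\zeta .
$$
Let $T=F'(0)$, and let $P$ be the Markov operator on $X$ given by
$$
(Pu)(a)=\frac1{\nu-1}\sum_{j\neq i}\int k_{ij}(a,b)\,u_j(b)\,d\eta_j(b),\qquad a\in X_i.
$$
For $\norm h_\infty\leq2\delta$ we obtain the pointwise bounds
\begin{equation}\label{eq:pointwise}
|Tu|\leq\Lambda\,P|u|,\qquad|(F'(h)-T)u|\leq6L\delta\Lambda\,P|u|=\tfrac3{20}\,P|u| .
\end{equation}

Next we choose a Hilbert space. Let $\sigma$ be the measure on $X$ whose density on $X_j$ is $\frac1{\nu-1}\sum_{i\neq j}\max_ak_{ij}(a,\cdot)$. It dominates every transition probability of $P$, and its mass is at most $\nu r$ by \eqref{eq:env}. The measure $\omega=\sum_{n\geq0}2^{-n}\sigma P^n$ has mass at most $2\nu r$ and satisfies $\sigma\leq\omega$ and $\omega P\leq2\omega$. Let $\norm\cdot$ denote the norm of $L^2(\omega)$. From $|Pu|^2\leq P|u|^2$ we get
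\begin{equation}\label{eq:P}
\norm{Pu}_\infty\leq\norm u,\qquad\norm{Pu}\leq\sqrt2\,\norm u .
\end{equation}
Let $Q$ subtract from a function its $\omega$-mean on each $X_i$. This is an orthogonal projection, and $\norm{Qu}_\infty\leq2\norm u_\infty$. Hence
\begin{equation}\label{eq:QT}
\norm{QTu}\leq\sqrt2\,\Lambda\norm u,\qquad\norm{QTu}_\infty\leq2\Lambda\norm u .
\end{equation}
Each functional $u\mapsto(Tu)(a)$ has norm at most $\Lambda$. For an orthonormal basis $(u_n)$ this means $\sum_n|(Tu_n)(a)|^2\leq\Lambda^2$. Integrating in $a$, we see that the squared Hilbert-Schmidt norm of $QT$ is at most $2\nu\Lambda^2r$. The number $m$ of its singular values exceeding $1/4$ is therefore at most $32\nu\Lambda^2r$. Let $U$ be any real subspace of dimension $m$ whose orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:Pi}
\norm{QT(I-\Pi)u}\leq\tfrac14\norm u\qquad\text{for all }u .
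\end{equation}
The span of the first $m$ right singular vectors is one choice.

Define $\Phi(h)=QF(h)-QT\Pi h$, so that $\Phi'(h)=Q(F'(h)-T)+QT(I-\Pi)$. By \eqref{eq:pointwise}--\eqref{eq:Pi} and integration along segments, all $h,h'$ in the complex ball $\{\norm\cdot_\infty\leq2\delta\}$ satisfy
\begin{equation}\label{eq:Phi}
\norm{\Phi(h)-\Phi(h')}\leq\tfrac12\norm{h-h'},\qquad\norm{\Phi(h)-\Phi(h')}_\infty\leq3\Lambda\norm{h-h'} .
\end{equation}
Let $[\,\cdot\,]$ denote pointwise truncation to the interval $[-2\delta,2\delta]$. It is nonexpansive in both norms. The real ball $\{\norm\cdot_\infty\leq2\delta\}$ is complete in $L^2(\omega)$, so for every $t\in U$ there is exactly one function $h(t)$ in it with
\begin{equation}\label{eq:fix}
h(t)=\big[\Phi(h(t))+QTt\big].
\end{equation}
This function is continuous. By \eqref{eq:QT} and the first bound in \eqref{eq:Phi}, we have $\norm{h(t)-h(t')}\leq3\Lambda\norm{t-t'}$. The second bound then gives $\norm{h(t)-h(t')}_\infty\leq(9\Lambda^2+2\Lambda)\norm{t-t'}$. As $\Lambda\geq2$, this proves (i).

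Let $x\in\Sigma$ with $d(x,w)\leq\delta$. The function $h_x=Q\log(x/w)$ satisfies $\norm{h_x}_\infty\leq\delta$ and $QF(h_x)=h_x$. With $t_x=\Pi h_x$, the latter identity reads $h_x=\Phi(h_x)+QTt_x$. Hence $h(t_x)=h_x$. Moreover $\norm{t_x}\leq\delta\sqrt{2\nu r}\leq\sqrt r$, and (ii) follows.

For complex $t$ with $\norm{t-t_x}<\rho$, set $h^0=h_x$ and $h^{n+1}=\Phi(h^n)+QTt$. By induction, \eqref{eq:QT} and \eqref{eq:Phi} give
$$
\norm{h^n-h_x}\leq3\Lambda\norm{t-t_x},\qquad\norm{h^n-h_x}_\infty\leq10\Lambda^2\norm{t-t_x}\leq\delta .
$$
So the iterates are well defined and holomorphic in $t$. By \eqref{eq:Phi} they converge in the supremum norm, uniformly in $t$. For real $t$ the limit solves \eqref{eq:fix}, since the truncation is inactive. This proves (iii).
\end{proof}

\subsection{The size of the solution set}
Let $N(\Sigma,\epsilon)$ be the least number of closed balls of radius $\epsilon$ in $(\Co,d)$ that cover $\Sigma$.

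\begin{theorem}[Dimension of the solution set]\label{thm:main}
Let $K$ be a positive continuous kernel and let $r\geq\max\{3,r(K)\}$. For any real exponents $\alpha_{ij}$ and $\gamma_i\neq0$, the positive solutions of \eqref{eq:system} satisfy
$$
\log N(\Sigma,\epsilon)=O\big(r\log^2r+r\log(1/\epsilon)\big),\qquad0<\epsilon\leq1,
$$
with a constant that depends only on $\nu$ and $L$. The upper box dimension of $\Sigma$ is at most $32\nu^3L^4r$.
\end{theorem}
\begin{proof}
Take solutions at mutual distances greater than $\delta$. The corresponding events in Lemma \ref{lem:seed} are disjoint, so there are at most $\exp(O(r\log^2r))$ such solutions. A maximal family gives a cover of $\Sigma$ by that many balls of radius $\delta$.

Apply Lemma \ref{lem:local} at the center $w$ of each ball. The ball of radius $\sqrt r$ in $U$ has an $\epsilon/(20\Lambda^2)$-net with at most $(1+40\Lambda^2\sqrt r/\epsilon)^m$ points. Since $d(we^h,we^{h'})\leq2\norm{h-h'}_\infty$, every solution within distance $\delta$ of $w$ is within distance $\epsilon$ of $we^{h(t)}$ for some $t$ in the net. Both claims follow from $m\leq32\nu^3L^4r$.
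\end{proof}

Consider now the singular vector equations, where $\alpha_{ij}=1$ and $\gamma_i=p-1$. For $p\geq\nu$ the positive solution is unique by \cite[Theorem 5.2]{GT}. For every smaller $p>1$, the linear growth in $r$ does occur.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $1<p<\nu$, $\alpha_{ij}=1$ and $\gamma_i=p-1$. There is $c=c(\nu,p)>0$ such that for every integer $m\geq1$ some symmetric positive continuous kernel $K$ satisfies
$$
r(K)\leq m/c\qquad\text{and}\qquad N(\Sigma,\epsilon)\geq(c/\epsilon)^m\quad\text{for all }\epsilon>0 .
$$
If $p=2$, the spaces $X_i$ can be taken finite.
\end{theorem}
\begin{proof}
Let $\mathbb T=\R/2\pi\mathbb Z$ carry its uniform probability measure. Choose a positive even trigonometric polynomial $k$ of mean one with $(\nu-1)\hat k(1)^2>p-1$. A convex combination of a Fej\'er kernel and the constant $1$ will do. Convolution with $k$ has finite rank, so $\norm{k*u}_\nu/\norm u_p$ has a nonnegative maximizer $u\in L^p$. Its Euler-Lagrange equation is
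\begin{equation}\label{eq:EL}
k*(k*u)^{\nu-1}=\lambda u^{p-1},
\end{equation}
which shows that $u$ is positive and continuous. It is not constant, because at $1+s\cos\phi$ the quotient equals $1+\frac{s^2}4\big((\nu-1)\hat k(1)^2-(p-1)\big)+o(s^2)$. Fix $n\geq1$ with $\hat u(n)\neq0$.

Let every $X_i$ be $Y=\mathbb T\times\{1,\dots,m\}$ with the uniform probability measure. With $\theta=\min k$, define
$$
k_m\big((\phi,b),(\phi',b')\big)=\theta+m\,\mathbf 1_{b=b'}\big(k(\phi-\phi')-\theta\big),\qquad K(\xi)=\int_Y\prod_{i=1}^\nu k_m(\xi_i,y)\,dy .
$$
As $\theta\leq k_m\leq m\max k$, Remark \ref{rem:bounds} gives $r(K)\leq m\max k/\theta$.

For a function $v$ on $\mathbb T$ and $t\in\mathbb T^m$, put $v^t(\phi,b)=v(\phi-t_b)$. The operator with kernel $k_m$ maps $v^t$ to $(k*v)^t$. By \eqref{eq:EL}, the tuple $x^t=(u^t,\dots,u^t)$ therefore belongs to $\Sigma$ for every $t$. All the $u^t$ have the same integral, so $\norm{u^t-u^{t'}}_\infty\leq\norm u_\infty\,d(x^t,x^{t'})$. Taking the $n$-th Fourier coefficient on each circle, we find
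$$
d(x^t,x^{t'})\geq\frac{|\hat u(n)|}{\norm u_\infty}\,\max_b\big|e^{\mathrm int_b}-e^{\mathrm int_b'}\big| .
$$
Hence $\Sigma$ contains at least $(c/\epsilon)^m$ points at mutual distances greater than $2\epsilon$.

If $p=2$, then \eqref{eq:EL} shows that $u$ is a trigonometric polynomial of degree at most $\deg k$. Replace $\mathbb T$ in the definition of $Y$ by more than $\nu\deg k$ equally spaced points, but let $t$ range over all of $\mathbb T^m$. Every integral used above is unchanged, so the same argument applies.
\end{proof}

\section{Application to tensor norms}\label{sec:norm}
Let the $X_i$ be finite sets of at most $n$ points with counting measure. Let $K$ be a tensor with positive rational entries and binary length $\langle K\rangle$. Fix rational exponents $p=(p_1,\dots,p_\nu)$, either all in $(1,\infty)$ or all in $(0,1)$. For nonzero nonnegative vectors put
$$
\Ray(x)=\frac{\sum_\xi K(\xi)\,x_1(\xi_1)\cdots x_\nu(\xi_\nu)}{\norm{x_1}_{p_1}\cdots\norm{x_\nu}_{p_\nu}} .
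$$
In the first case let $\lambda_p(K)=\max\Ray$, which is the norm $\norm K_{p_1,\dots,p_\nu}$. In the second case let $\lambda_p(K)=\min\Ray$, the best constant in a reverse H\"older inequality.

An optimizer $x$ exists by compactness, and each $g_i(x)$ is positive. The equality case of H\"older's inequality, or of its reverse, shows that $x_i$ is proportional to $g_i(x)^{1/(p_i-1)}$. Thus $x$ is a positive solution of \eqref{eq:system} with $\alpha_{ij}=1$ and $\gamma_i=p_i-1$. In this section we also take $L\geq\max_ip_i$.

\subsection{Computation to high precision}
We use a theorem of Renegar \cite[Theorem 1.1]{Ren}: solvability of $N$ polynomial inequalities of degree at most $D\geq2$ in $m$ real variables, with integer coefficients of $b$ bits, can be decided in $(ND)^{O(m)}b^{O(1)}$ bit operations.

\begin{theorem}\label{thm:alg}
Fix $\nu$ and $p$ as above. Given $K$ and integers $r\geq\max\{3,r(K)\}$ and $\ell\geq2$, a tuple $x$ of positive rational vectors with
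$$
|\log\Ray(x)-\log\lambda_p(K)|\leq2^{-\ell}
$$
can be computed
\begin{enumerate}
\item[(i)] with probability at least $2/3$, in $\exp(O(r\log^2r))\,\ell^{O(r)}\langle K\rangle^{O(1)}$ bit operations;
\item[(ii)] deterministically, in $(rn)^{O(r\log r)}\,\ell^{O(r)}\langle K\rangle^{O(1)}$ bit operations.
\end{enumerate}
In particular, for each fixed $\kappa<1$, the problem is solvable in deterministic time polynomial in $\langle K\rangle$ and $\ell$ on the class of tensors whose mode-$j$ ratios are at most $\kappa$.
\end{theorem}
\begin{proof}
Let $\epsilon=2^{-\ell}$ and let $x^\star\in\Sigma$ be an optimizer. We describe a procedure that takes a rational $w\in\Co$ and returns a list of rational candidates. Its cost is $(r\ell)^{O(r)}$ times a polynomial in the lengths of $K$ and $w$. If $d(w,x^\star)\leq\delta$, then some candidate optimizes $\log\Ray$ to within $\epsilon/2$.

The objects $P$, $\sigma$, $\omega=\sigma(I-P/2)^{-1}$, $Q$ and $T$ in the proof of Lemma \ref{lem:local} are rational, and we compute them exactly. Diagonalize the quadratic form $\frac1{16}\norm u^2-\norm{QTu}^2$ by symmetric Gaussian elimination. It has exactly $m$ negative squares. The remaining basis vectors span a subspace of codimension $m$ on which the form is nonnegative. The orthogonal complement $U$ of that subspace in $L^2(\omega)$ satisfies \eqref{eq:Pi}. We identify $U$ with $\R^m$ through a rational orthogonal basis whose vectors have lengths in $[1/2,1]$. All this takes polynomial time.

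For any real $t$, the vector $h(t)$ can be computed to $b$ bits at a cost polynomial in $b$ and in the data. Indeed, the map in \eqref{eq:fix} is a $\frac12$-contraction built from exponentials, logarithms and rational operations, so rounding errors in its iteration add up geometrically. A last step converts the error in $L^2(\omega)$ to a uniform error by \eqref{eq:Phi}.

If $m=0$, return an approximation of $we^{h(0)}$. Otherwise cover $[-2r,2r]^m$ by $r^{O(r)}$ cubes $t^0+\zeta[-1,1]^m$ with $\zeta=\rho/(4m)$. For each cube consider
$$
\psi(s)=\log\Ray\big(we^{h(t^0+\zeta s)}\big)-\log\Ray(w),\qquad s\in[-1,1]^m .
$$
In terms of $h=h(t^0+\zeta s)$ we have
$$
\psi=\log\E\,e^{h_1(\xi_1)+\dots+h_\nu(\xi_\nu)}-\sum_i\frac1{p_i}\log\E^{(i)}e^{p_ih_i},
$$
where the expectations have weights proportional to $K\prod_iw_i$ and to $w_i^{p_i}$. For complex $S$ with $\norm S_\infty\leq1/10$ one has $|\log\E e^S|\leq2\norm S_\infty$. So the right-hand side is holomorphic in $h$ and bounded by $8\nu\delta\leq1$ when $\norm h_\infty\leq2\delta$.

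Suppose $d(w,x^\star)\leq\delta$. By Lemma \ref{lem:local}(ii), one of the cubes contains $t_{x^\star}$. On that cube the optimum of $\psi$ equals $\log\lambda_p(K)-\log\Ray(w)$. For complex $s$ with all $|s_l|\leq2$ we have $\norm{t^0+\zeta s-t_{x^\star}}\leq3\zeta\sqrt m<\rho$. By Lemma \ref{lem:local}(iii), $\psi$ is holomorphic and bounded by one on this polydisc. Cauchy's estimates show that its Taylor polynomial of degree less than $D$ in each variable has error at most $m2^{m-D}$ on $[-1,1]^m$. Interpolation at $D$ Chebyshev nodes has Lebesgue constant at most $D$. The interpolant of $\psi$ on the product grid therefore has error at most
$$
(1+D^m)\,m\,2^{m-D}\leq\epsilon/16
$$
for a suitable $D=O(\ell+m^2)$.

For every cube, compute a rational polynomial $\tilde\psi$ of the same degrees that is within $\epsilon/16$ of the interpolant on $[-1,1]^m$. Then find a rational point that optimizes $\tilde\psi$ on $[-1,1]^m$ to within $\epsilon/8$. This is done with Renegar's algorithm, by bisection first on the value and then on each coordinate. Both tasks cost $(2mD)^{O(m)}$ times a polynomial in the data. Return the corresponding tuple $we^h$, rounded so that $\log\Ray$ changes by at most $\epsilon/8$. The cost bound holds for all cubes. The cube containing $t_{x^\star}$ yields a candidate with error at most $\epsilon/2$. This completes the procedure.

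For (i), draw $\exp(O(r\log^2r))$ independent random seeds. We may replace each $\mu_{ij}$ by a dyadic distribution that is at least $\mu_{ij}/2$, which only changes the constant in Lemma \ref{lem:seed}. Round each center to a rational point within distance $\delta/2$, of length polynomial in $\langle K\rangle$ and $r$, and run the procedure there. With probability at least $2/3$, one of these points is within distance $\delta$ of $x^\star$. Evaluate $\log\Ray$ to within $\epsilon/4$ at all candidates and return the best. No candidate can be better than the optimum, so the total error is at most $\epsilon$. For (ii), use all seeds instead; there are at most $(nJ)^{\nu^2q}$ of them.
\end{proof}

\begin{remark}
An admissible $r$ can be computed in polynomial time from the cross-ratios $\triangle_j(K)$ of Remark \ref{rem:bounds}. The constants in the proof are large, and we make no claim about the practical efficiency of the method.
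\end{remark}

\subsection{Dependence on the Birkhoff number}
The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in time $2^{o(k)}$ \cite{IPZ}. Our reductions encode independent sets in a homogeneous form, an idea that goes back to Motzkin and Straus \cite{MS}. The additional requirement here is to keep $r(K)$ small.

\begin{theorem}\label{thm:hard}
Assume ETH. No algorithm that is given $K$, $r\geq r(K)$ and $\epsilon$ approximates $\lambda_p(K)$ to relative error $\epsilon$ in time
\begin{enumerate}
\item[(i)] $2^{o(r)}(\langle K\rangle/\epsilon)^{O(1)}$, for $\nu=2$ and $p=(\frac12,\frac12)$;
\item[(ii)] $2^{o(\sqrt r)}(\langle K\rangle/\epsilon)^{O(1)}$, for $\nu=4$ and $p=(2,2,2,2)$.
\end{enumerate}
Under the randomized version of ETH, the same holds for randomized algorithms.
\end{theorem}
\begin{proof}
Consider a graph on $\{1,\dots,m\}$, with $m$ large, whose edges are listed as pairs $(i,j)\in E$ with $i<j$. Let $e(S)$ be the number of edges inside $S$. For $\theta\in\{1/3,1/2\}$ and $\theta m$ an integer, ETH excludes deciding in time $2^{o(m)}$ whether some $S$ with $|S|=\theta m$ has $e(S)=0$. Indeed, the standard reduction turns $k$ clauses into $3k$ vertices with target size $k$, and adding $k$ isolated vertices gives $\theta=1/2$.

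Write $\E$ and $\Var$ for the mean and the variance of the coordinates of a vector. In each case we shall give a compact set $Z$, points $z_S\in Z$ for $|S|=\theta m$, a constant $c_0>0$ and continuous functions $\mathcal D,\mathcal E$ on $Z$ such that:
\begin{enumerate}
\item[(a)] $\mathcal D\geq0$ and $\mathcal D(z_S)=0$, and $\mathcal D(z)\leq m^{-7}$ implies $\norm{z-z_S}_\infty=O(m^{-3})$ for some $S$ with $|S|=\theta m$;
\item[(b)] $|\mathcal E|=O(m^4)$ and $\mathcal E(z_S)=c_0e(S)$, and $\norm{z-z_S}_\infty=O(m^{-3})$ implies $\mathcal E(z)=c_0e(S)+O(1/m)$.
\end{enumerate}
Put $\tau=m^{-12}$. Then $\min_Z(\mathcal D+\tau\mathcal E)\leq0$ if the independent set exists. Otherwise this minimum is at least $c_0\tau/2$, as one sees by treating the cases $\mathcal D>m^{-7}$ and $\mathcal D\leq m^{-7}$ separately.

(i) Take $\theta=1/2$ and $Z=\{(x,y):x,y\geq0,\ \E x=\E y=1\}$. Let
$$
z_S=\big(\tfrac15+\tfrac85\mathbf 1_S,\ \tfrac95-\tfrac85\mathbf 1_S\big),\qquad\mathcal E(x,y)=\sum_{(i,j)\in E}\big(x_i-\tfrac15\E x\big)\big(\tfrac95\E y-y_j\big).
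$$
Property (b) is immediate. With $a=\sqrt x$, $b=\sqrt y$, $\pi=\E a\,\E b$ and $c=\E(ab)$, define $\mathcal D=1+\frac53\E(xy)-\frac52\pi^2$. Expanding, and using $\E a^2=\E b^2=1$, we get
$$
\mathcal D=\tfrac53\Var(ab)+\tfrac{25}{24}\big(c-\tfrac35\big)^2+\tfrac58\big(\tfrac{1+c}2+\pi\big)\big(\Var(a+b)+(\E a-\E b)^2\big).
$$
Thus $\mathcal D\geq0$ and $\mathcal D(z_S)=0$. Suppose $\mathcal D\leq m^{-7}$. Then $a_ib_i=\frac35+O(m^{-3})$ for every $i$. Since $\E(a+b)^2=2+2c$, we also have $a_i+b_i=4/\sqrt5+O(m^{-3})$. So each $(x_i,y_i)$ is within $O(m^{-3})$ of $(\frac95,\frac15)$ or of $(\frac15,\frac95)$. As $\E x=1$, exactly $m/2$ indices are of the first kind. This proves (a).

Let $K$ be the matrix of the bilinear form $\E x\,\E y+\frac53\E(xy)+\tau\mathcal E(x,y)$. Its entries lie between $1/(2m^2)$ and $2/m$, so $r(K)\leq4m$. On $Z$ we have
$$
m^4\,\Ray=\tfrac52+(\mathcal D+\tau\mathcal E)/\pi^2,\qquad0<\pi\leq1 .
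$$
Hence relative error $m^{-14}$ suffices to decide the graph problem, and (i) follows.

(ii) Take $\theta=1/3$ and $Z=\{x\geq0:\E x^2=1\}$. Let $z_S\in Z$ be the positive multiple of $0.9+0.3\cdot\mathbf 1_S$. With $s=\E x$ and $q=\E x^2$, define the quartic forms
\begin{align*}
\mathcal E&=s^2\sum_{(i,j)\in E}(x_i-0.9s)(x_j-0.9s),\\
\mathcal D&=\Var(x^2-2.1\,sx)+4.23\,(q-1.02\,s^2)^2\\
&=\E x^4+3.23\,q^2-4.2\,s\,\E x^3-0.0192\,s^2q-0.009108\,s^4 ,
\end{align*}
where all decimals are exact. Again (b) is immediate, $\mathcal D\geq0$, and $\mathcal D(z_S)=0$. If $\mathcal D\leq m^{-7}$, then $1.02s^2=1+O(m^{-3})$ and $(x_i-0.9s)(x_i-1.2s)=O(m^{-3})$ for every $i$. So each $x_i/s$ is within $O(m^{-3})$ of $0.9$ or of $1.2$. These numbers have mean one, so exactly $m/3$ of them are near $1.2$. This proves (a).

Let $K$ be the symmetric tensor of the form $q^2-\frac1{2m}(\mathcal D+\tau\mathcal E)$. The signs in the expansion of $\mathcal D$ show that its entries are positive for large $m$. Up to constant factors, their sizes depend only on the pattern of equal indices:
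$$
\begin{array}{c|ccccc}
\text{pattern}&iiii&iijj&iiij&iijk&ijkl\\ \hline
\text{size}&m^{-2}&m^{-2}&m^{-3}&m^{-4}&m^{-5}
\end{array}
$$
Changing one index in the last pattern leads to one of the last two. Hence a change of one index multiplies any entry by $O(m^2)$, and $r(K)=O(m^2)$. By Banach's theorem \cite{Ban}, the spectral norm of a symmetric tensor is the maximum modulus of its homogeneous form on the unit sphere. By positivity this maximum is attained at a nonnegative vector. Therefore
$$
m^2\lambda_p(K)=1-\frac1{2m}\min_Z(\mathcal D+\tau\mathcal E).
$$
Relative error $m^{-14}$ again decides the graph problem, which proves (ii).
\end{proof}

\begin{remark}
At relative error $r^{-O(1)}$, which is the accuracy used in these reductions, Theorem \ref{thm:alg}(i) takes time $\exp(O(r\log^2r))\langle K\rangle^{O(1)}$. For $p=(\frac12,\frac12)$ the exponent is thus optimal up to the factor $\log^2r$, under randomized ETH. For the spectral norm in order four, the best exponent lies between $\sqrt r$ and $r\log^2r$. We leave its value open.
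\end{remark}

\begin{example}
Let $K$ be a rational tensor of order three with entries in $[1,M]$, possibly rescaled by arbitrary positive rational weights in each mode. Then $r(K)\leq M$. With only this information, the contraction criterion of \cite{GT} applies to the spectral norm when $2(M-1)/(M+1)<1$, that is, when $M<3$. Theorem \ref{thm:alg} computes the spectral norm to any number of digits in polynomial time for every fixed $M$.
\end{example}

\end{document}
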